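\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,cite,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\sinc}{\operatorname{sinc}}
\renewcommand{\j}{\mathrm{j}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\endprf{\hfill{\vrule height6pt width6pt depth0pt}\medskip}

\title{Streaming Reconstruction of Gaussian Multiband Signals from Multilevel Crossings: Exponential Accuracy above the Landau Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the sampling rate at which level crossings allow exponentially accurate reconstruction with finite memory. The signal is a stationary Gaussian process whose spectral measure has no atoms and has a finite union of bounded intervals as its support. Its crossings of two or more fixed levels are recorded to precision $\nu$. If the crossing rate exceeds the Landau rate, then linear least squares on a window of length $O(\log(1/\nu))$ has error at most $\nu^{1-o(1)}$. With no look-ahead, the error is $O(\nu^\gamma)$ for some $\gamma>0$. At or below the Landau rate, the samples in such a window leave a worst-case uncertainty of $\nu^{o(1)}$. These statements hold almost surely at each fixed time as $\nu\to0$, with constants that are not explicit. The main step shows that crossings above the Landau rate form a set of uniqueness for a spectrum strictly larger than that of the signal which produced them.
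\end{abstract}

\section{Introduction}

We study how accurately, and with how much delay, a signal can be reconstructed from the times at which it crosses a fixed set of levels. Romberg \cite{romberg} showed that streaming least-squares estimates converge exponentially when the normal equations are block diagonally dominant. He verified this condition for order $N\log N$ independent sample locations per packet of $N$ basis functions. His first experiment, however, uses the level crossings of a Gaussian signal, with about four samples per basis function. Such locations are chosen by the signal itself, and the sampling bound does not apply to them. This raises the question of how many crossings are needed for accurate reconstruction with short memory.

We answer it for stationary Gaussian signals with a non-atomic spectral measure whose support $S$ is a finite union of bounded intervals, and for any finite set of two or more levels. The answer is the Landau rate $|S|/2\pi$. Suppose that the crossings are known to precision $\nu$ on a window of length proportional to $\log(1/\nu)$. At or below the Landau rate, the samples leave an uncertainty of $\nu^{o(1)}$ at the center of the window. Above it, if the constant of proportionality is large enough, the uncertainty is $\nu^{1-o(1)}$. It is still a power of $\nu$ at the leading edge of the window, so look-ahead is not needed for exponential accuracy. The upper bounds are attained by regularized least squares on a sliding window. All of these are almost sure statements about a fixed time, as $\nu\to0$.

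When $S$ is a single interval, as in the experiment in \cite{romberg}, the required uniqueness follows from counting zeros. With several intervals, counting is not enough. For example, $\varphi(t)\sin(\pi t)$ vanishes on $\Z$, although its spectrum has arbitrarily small measure when $\varphi$ is narrowband. We must show that the crossings of a typical signal admit no aliasing of this kind. To obtain a rate we must show this for a slightly \emph{larger} spectrum than $S$, because restricting attention to a window in time costs bandwidth. The signal has no randomness at the added frequencies, and for zero crossings alone the statement is false: $\varphi(t)x(t)$ vanishes wherever $x(t)$ does.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:streaming} states the results. In Section~\ref{sec:relations} we show that if $g$ vanishes at the crossings of $x$, then multiplication by $g'/x'$ preserves the linear relations among the samples. Section~\ref{sec:multipliers} shows that, on a subset of the crossings, these multipliers are samples of narrowband functions. In Section~\ref{sec:guard} this leads to a differential equation linking $g$ to $x$, which is ruled out when there are two levels. Section~\ref{sec:convergence} turns the resulting uniqueness theorem into error bounds and proves the converse statements.

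\subsection*{Related work}

The streaming least-squares algorithm and its convergence theory are in \cite{hamam,romberg}. Those results measure the distance to the limiting least-squares estimate. Ours measure the distance to the signal, and they concern a sliding-window estimator rather than the block recursion used there.

Landau \cite{landau} proved that stable sampling of all finite-energy signals with spectrum in $S$ needs density at least $|S|/2\pi$. For disconnected $S$, density alone is not sufficient, but specially designed sets attain or approach this rate \cite{ou}; see \cite{bertolini} for recent results on completeness. Completeness for certain random sets is studied in \cite{ghosh}. In these works the sample locations do not depend on the signal.

Recovery from crossings was studied by Bar-David \cite{bardavid} and by Logan \cite{logan}, who proved uniqueness from zero crossings for suitable signals occupying less than an octave. Marr, Ullman and Poggio \cite{marr} discussed wider bands. Qiu and Xie \cite{qiu} apply the classical density theorems to threshold crossings of lowpass signals. The closest quantitative results concern oversampled quantizers. Error proportional to the timing precision was obtained by Thao and Vetterli \cite{thao} for periodic lowpass signals with enough crossings, and by Cvetkovi\'c and Vetterli \cite{cv} under the assumption that the crossings form a stable sampling set. Cvetkovi\'c, Daubechies and Logan \cite{cdl} enforce stability with a dither. Here there is no dither, the crossings have arbitrarily long gaps, and their rate may be below the Nyquist rate of the smallest interval containing $S$.

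Several of our tools are borrowed. The dimension count in Lemma~\ref{lem:count} is a stationary form of the trace arguments in \cite{landau,rs}. Differentiating a linear relation along a family, as in Proposition~\ref{prop:tangent}, is the idea behind Terracini's lemma and the trisecant lemma; the general position theorem for curves \cite{acgh} was our finite-dimensional model. The quotient spaces in Section~\ref{sec:multipliers} come from the theory of symmetric operators of Krein and de Branges \cite{debranges}. The window in Section~\ref{sec:convergence} is the classical Dolph--Chebyshev window in its continuous form.

\section{Signals and measurements}
\label{sec:model}

\subsection{Gaussian multiband signals}

Let $x(t)$ be a real, centered, stationary Gaussian process with covariance
\[
 u(t)=\E[x(t)x(0)]=\int e^{\j\omega t}\,d\rho(\omega),\qquad u(0)=1 .
\]
We assume throughout that $\rho$ has no atoms and that its support is a union $S=I_1\cup\dots\cup I_m$ of disjoint compact intervals of positive length. We write
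\[
 W=|S|/2\pi,\qquad S_\eps=S+[-\eps,\eps],\qquad \sinc t=(\sin t)/t .
\]
A function \emph{has spectrum in} a set if its distributional Fourier transform is supported there. The complex Hilbert space of functions in $L_2(\R)$ with spectrum in $S_\eps$ is denoted $\PW_\eps$. Functions with bounded spectrum are identified with their entire extensions. We will use the consequence of Jensen's formula that a nonzero entire function of exponential type at most $\sigma$ has at most $(e\sigma+o(1))t$ zeros in the disc of radius $t$.

The process $x$ is ergodic. Almost surely its paths are smooth, have spectrum in $S$, and are $O(|t|^{1/2})$ at infinity, as is each derivative. See \cite{cl,aw} for these facts and for those on crossings below.

\subsection{Level crossings}

Fix a finite set $\mathcal L\subset\R$ of levels, and let $\Lambda=\{z:x(z)\in\mathcal L\}$. Almost surely $x'\neq0$ on $\Lambda$. By Rice's formula, the mean number of crossings per unit time is
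\begin{equation}
 \label{eq:rice}
 \frac1\pi\Big(\int\omega^2\,d\rho\Big)^{1/2}\sum_{\ell\in\mathcal L}e^{-\ell^2/2}.
\end{equation}

We allow the converter to miss crossings. The recorded crossings form a random set $\Gamma\subset\Lambda$, and we assume that \emph{the pair $(x,\Gamma)$ is stationary and ergodic, and $\Gamma$ contains crossings of at least two levels}. Which crossings are missed may depend on $x$. We write $R$ for the mean number of points of $\Gamma$ per unit time. If $\Gamma=\Lambda$, then $R$ is given by \eqref{eq:rice}.

For an integer $K\ge1$, call a crossing $z$ \emph{regular} if
\[
 |x'(z)|\ge 1/K\qquad\text{and}\qquad |x'(t)|+|x''(t)|\le K\quad\text{for }|t-z|\le1 .
\]
Let $\Lambda_K$ be the set of regular crossings, so that $\Lambda_K\uparrow\Lambda$. Choose $0<d\le1/(2K^2)$ with $Kd$ smaller than the distance between any two levels. Within distance $d$ of a regular crossing we have $|x'|\ge1/(2K)$, and there is no other crossing.

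We will need to exclude two coincidences.

\begin{lemma}
\label{lem:generic}
Almost surely, both of the following hold.
\begin{enumerate}
\item[(i)] There are no $\lambda\in\C\setminus\{0\}$ and crossings $z_0<z_1<z_2<z_3$ with $\int_{z_{i-1}}^{z_i}e^{-\lambda t}x'(t)\,dt=0$ for $i=1,2,3$.
\item[(ii)] There are no two crossings $z_0<z_1$ of one level $\ell$ with $\int_{z_0}^{z_1}(x(t)-\ell)\,dt=0$.
\end{enumerate}
\end{lemma}

To prove this we use Bulinskaya's lemma \cite[Prop.~6.11]{aw}: a $C^1$ random field from an open subset of $\R^n$ to $\R^{n+1}$, with locally uniformly bounded one-point densities, almost surely omits any given value. For (i), put $w(t)=\operatorname{Re}e^{-\lambda t}$ and consider the seven quantities $x(z_i)$ and $\int_{z_{i-1}}^{z_i}wx'$ as functions of the six real parameters $(\lambda,z_0,\dots,z_3)$. Since $w$ is analytic and not constant, integration by parts expresses them as integrals of $x$ against seven linearly independent compactly supported measures. The Fourier transform of a nonzero measure of this kind has only countably many zeros, so it is nonzero in $L_2(\rho)$. The covariance matrix is therefore nonsingular. It is also continuous in the parameters, so the lemma applies. Part (ii) is the same argument with three quantities and two parameters. \endprf

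\section{Streaming reconstruction}
\label{sec:streaming}

Suppose that we hold the samples in a window $I$, to precision $\nu$, and want the signal on $[-1,1]$. The uncertainty that they leave is measured by
\begin{equation}
 \label{eq:err}
 \Err(I,\nu)=\sup\Big\{\max_{|t|\le1}|h(t)|\ :\ h\text{ has spectrum in }S,\ \ |h(t)|\le1+|t|\text{ on }\R,\ \ |h|\le\nu\text{ on }\Gamma\cap I\Big\}.
\end{equation}
Here $h$ stands for the difference of two signals that fit the samples. Since $S$ is symmetric, it makes no difference whether $h$ is real or complex.

\begin{theorem}
\label{thm:main}
Let $x$ and $\Gamma$ be as in Section~\ref{sec:model}.
\begin{enumerate}
\item[(a)] If $R>W$, there are nonrandom constants $A,\gamma>0$ such that, with $T=A\log(1/\nu)$, almost surely
\[
 \Err([-T,T],\nu)=\nu^{1-o(1)}\qquad\text{and}\qquad \Err([-T,0],\nu)=O(\nu^{\gamma})\qquad\text{as }\nu\to0 .
\]
\item[(b)] If $R\le W$, then for every $A>0$, with $T=A\log(1/\nu)$, almost surely
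\[
 \Err([-T,T],\nu)=\nu^{o(1)}\qquad\text{as }\nu\to0 .
\]
\item[(c)] For any $R$, almost surely $\Err([-T,T],0)\ge e^{-O(T)}$ as $T\to\infty$.
\end{enumerate}
\end{theorem}

The exponent of $\nu$ thus jumps from $0$ to $1$ at the Landau rate. Part (c) says that the logarithmic window in (a) has the shortest possible order, even for exact samples. The constants $A$ and $\gamma$ depend on the law of $(x,\Gamma)$, and our proof does not give their values. The $o(1)$ and $O(\cdot)$ terms depend on the realization.

The bounds in (a) are achieved by a linear method. Let $\mathcal B$ be the Hilbert space of real functions with spectrum in $S$ and finite norm $\|y\|_{\mathcal B}^2=\int y(t)^2(1+t^2)^{-1}dt$. For each $z\in\Gamma\cap I$ we are given a time $t_z$ and a value $y_z$ with $|t_z-z|\le\nu$ and $|y_z-x(z)|\le\nu$. The errors are otherwise arbitrary. Let $\hat x$ solve
\begin{equation}
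 \label{eq:ls}
 \operatorname*{minimize}_{y\in\mathcal B}\ \sum_{z\in\Gamma\cap I}|y(t_z)-y_z|^2+\nu^2\|y\|_{\mathcal B}^2 .
\end{equation}
The solution is a combination of the reproducing kernels of $\mathcal B$ at the $t_z$, so \eqref{eq:ls} is a linear system with one unknown per sample.

\begin{corollary}
\label{cor:ls}
Let $R>W$, and let $T$ and $\gamma$ be as in Theorem~\ref{thm:main}(a). Almost surely as $\nu\to0$, uniformly over the measurement errors, $\max_{|t|\le1}|\hat x(t)-x(t)|$ is at most $\nu^{1-o(1)}$ for $I=[-T,T]$, and at most $\nu^{\gamma-o(1)}$ for $I=[-T,0]$.
\end{corollary}

To see this, note that every $y\in\mathcal B$ is reproduced by convolution with a fixed Schwartz function, so $|y(t)|+|y'(t)|=O((1+|t|)\|y\|_{\mathcal B})$. Almost surely $x\in\mathcal B$ and the window holds $O(T)$ samples. The objective at $y=x$ is then $O(T^3\nu^2)$. Hence $h=\hat x-x$ has $\|h\|_{\mathcal B}=O(T^{3/2})$ and $h(t_z)=O(T^{3/2}\nu)$, which gives $h(z)=O(T^{5/2}\nu)$. The error is therefore $O(T^{5/2})\,\Err(I,\nu)$. \endprf

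Sliding the window and the weight along the time axis gives a streaming estimator that holds $O(\log(1/\nu))$ samples on average. By stationarity, the corollary applies at each fixed position.

Theorem~\ref{thm:main}(a) rests on the following result, which occupies the next three sections.

\begin{theorem}
\label{thm:guard}
If $R>W$, there are nonrandom $K$ and $\eps>0$ such that, almost surely, no nonzero function in $\PW_\eps$ vanishes on $\Gamma\cap\Lambda_K$.
\end{theorem}

\section{Relations among the samples}
\label{sec:relations}

For a discrete set $C\subset\R$ let
\[
 V_\eps(C)=\{g\in\PW_\eps:\ g=0\text{ on }C\}.
\]
If $C$ is uniformly separated, we also define the space of \emph{relations}
\[
 N_\delta(C)=\Big\{c\in\ell_2(C):\ \sum_{z\in C}c_zg(z)=0\text{ for all }g\in\PW_\delta\Big\}.
\]
Equivalently, the locally square-integrable function $\hat c(\omega)=\sum_zc_ze^{\j\omega z}$ vanishes on $S_\delta$. Multiplication by a bounded function with spectrum in $[-\sigma,\sigma]$ maps $N_\delta$ into $N_{\delta-\sigma}$ for $\sigma<\delta$. The orthogonal projections onto $V_\eps(C)$ and $N_\delta(C)$ are measurable functions of $C$, since the complements of these spaces have explicit countable spanning sets.

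\subsection{Counting dimensions}

\begin{lemma}
\label{lem:count}
Let $C$ be a stationary point process of finite rate $R_C$. If $R_C<|S_\eps|/2\pi$, then $V_\eps(C)\ne0$ with positive probability. If $C$ is uniformly separated and $R_C>|S_\eps|/2\pi$, then $N_\eps(C)\neq0$ with positive probability.
\end{lemma}

For the proof, put $w_z=1/\#(C\cap[z-1,z+1])$. The map $g\mapsto(w_zg(z))_z$ is bounded from $\PW_\eps$ to $\ell_2(C)$. Let $U$ be the partial isometry in its polar decomposition, and let $f_z\in\PW_\eps$ be the image under $U^*$ of the unit vector at $z$. This construction commutes with translations, so stationarity and Fubini's theorem give
\[
 \E\sum_{z\in C}|f_z(0)|^2=\E\sum_{z\in C\cap[0,1)}\|f_z\|_2^2 .
\]
The sum on the left equals $\|Uk_0\|^2$, where $k_0$ is the reproducing kernel of $\PW_\eps$ at $0$. It is at most $\|k_0\|^2=|S_\eps|/2\pi$, with equality when $V_\eps(C)=0$. The right side is at most $R_C$, with equality if $N_\eps(C)=0$ almost surely, because $U$ is then onto. Both claims follow. \endprf

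\subsection{From vanishing functions to multipliers}

From here through Section~\ref{sec:guard} we assume $R>W$. Fix $K$ so large that
\[
 C_0=\Gamma\cap\Lambda_K
\]
has rate greater than $W$ and almost surely contains crossings of two levels. By Lemma~\ref{lem:count} and ergodicity, $N_\delta(C_0)\neq0$ almost surely for small $\delta>0$.

A \emph{stationary subset} is a random set $C\subset C_0$, possibly defined on a larger probability space, such that $(x,\Gamma,C)$ is stationary. To each $g\in V_\eps(C)$ we attach the sequence
\[
 \mu_g(z)=g'(z)/x'(z),\qquad z\in C,
\]
which belongs to $\ell_2(C)$.

\begin{proposition}
\label{prop:tangent}
Let $C$ be a stationary subset. Almost surely, for all $\delta>2\eps>0$ and all $g\in V_\eps(C)$,
\[
 \mu_g\,N_\delta(C)\subset N_{\delta-2\eps}(C).
\]
\end{proposition}

The idea is to perturb $x$ by a small function $w$. A crossing $z$ moves by about $-w(z)/x'(z)$. A function close to $g$ that vanishes at the new crossing therefore takes a value close to $\mu_g(z)w(z)$ at the old one, and any relation must annihilate these values. We know nothing about how $g$ and $C$ depend on $x$, so the proof compares two nearby signals found by pigeonholing instead of taking a derivative.

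\subsubsection*{Proof of Proposition~\ref{prop:tangent}}

Fix $\eps$. For any set $C$ of regular crossings of $x$, let $\mathcal O(x,C)\subset L_2(\rho)$ be the span of the continuous functions $\widehat{\mu_gc}$, with $g\in V_\eps(C)$ and $c\in N_{2\eps}(C)$. Put $\chi=(2/d)\log(1+\#\mathcal L)$ and fix an integer $k>e\chi/\eps$. We first show that
\begin{equation}
 \label{eq:finite}
 \text{almost surely,}\qquad\dim\mathcal O(x,C)<k\quad\text{for every subset }C\subset\Lambda_K .
\end{equation}

\medskip\noindent\textbf{Reduction to $k$ parameters.}
Suppose that $k$ functions $\widehat{\mu_{g^i}c^i}$ are independent in $L_2(\rho)$. Their integrals against $e^{-\j\omega t}d\rho(\omega)$ are then independent continuous functions of $t$. Hence there are distinct rationals $t_1,\dots,t_k$ for which the matrix
\[
 G_{il}=\sum_{z\in C}c^i_z\,\frac{(g^i)'(z)}{x'(z)}\,u(z-t_l)
\]
is invertible. Fix the $t_l$. Call a smooth path \emph{bad} if it has a set $C$ of regular crossings, and $c^i\in N_{2\eps}(C)$ and $g^i\in V_\eps(C)$ of norm at most one, for which $G$ is invertible. The bad paths form the projection of a Borel set, so they form a universally measurable set. It suffices to show that this set is null.

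By Gaussian regression on $x(t_1),\dots,x(t_k)$, the process is the sum of $\sum_l\xi_lu(\cdot-t_l)$ and an independent process, where $\xi$ has a density on $\R^k$. So it suffices to show that, for a fixed smooth function $x_0$, the path
\[
 x_s=x_0+\sum_{l=1}^k s_l\,u(\cdot-t_l)
\]
is bad only for a Lebesgue null set of $s\in\R^k$.

Suppose not, and choose $C_s,c^i_s,g^i_s,G_s$ for each bad $s$. For some $\beta$, the bad $s$ with $\|G_s^{-1}\|\le\beta$ have positive outer measure. Let $0<\eta<1$. By countable subadditivity and the separability of $\PW_\eps$, this set has a subset $\Sigma$ of positive outer measure such that, for some $L_0$, all $s,s'\in\Sigma$ and all $i$,
\begin{equation}
 \label{eq:close}
 |s-s'|\le\eta,\qquad\|g^i_s-g^i_{s'}\|_2\le\eta,\qquad\sum_{|z|>L_0}|c^i_{s,z}|^2\le\eta^2 .
\end{equation}
In the next two steps, the constants in $O(\cdot)$ do not depend on $\beta$, $\eta$ or $L$.

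\medskip\noindent\textbf{Two signals with the same pattern.}
Let $L$ be a large multiple of $d$, and cut $[-L,L)$ into cells of length $d$. The \emph{pattern} of $s$ records which cells contain a point of $C_s$, and the level of each such point. There are at most $e^{\chi L}$ patterns. One of them is shared by a subset of $\Sigma$ whose outer measure is at least $e^{-\chi L}$ times that of $\Sigma$. Thus there are $s,s'\in\Sigma$ with the same pattern and
\begin{equation}
 \label{eq:far}
 \sigma:=|s-s'|\ge c_\Sigma\,e^{-\chi L/k},
\end{equation}
where $c_\Sigma>0$ does not depend on $L$.

Put $w=x_{s'}-x_s$, so that $w$ and $w'$ are uniformly $O(\sigma)$. Each $z\in C_s\cap[-L,L)$ has a partner $z'\in C_{s'}$ in the same cell, with $x_s(z')-x_s(z)=-w(z')$. On this cell $|x_s'|\ge1/(2K)$ and $|x_s''|\le K$. Hence $z'-z=O(\sigma)$, and then $z'-z=-w(z)/x_s'(z)+O(\sigma^2)$. Expanding $g=g^i_{s'}$ about $z$ and using $g(z')=0$, we get
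\begin{equation}
 \label{eq:taylor}
 g(z)=\frac{g'(z)\,w(z)}{x_s'(z)}+O(\sigma^2Q_z),
\end{equation}
where $Q_z$ is the supremum of $|g'|+|g''|$ on the cell. The Sobolev and Bernstein inequalities give $\sum_zQ_z^2=O(1)$.

\medskip\noindent\textbf{Applying the relation.}
Let $n=\lfloor\eps L/e\rfloor$ and $\psi_L(t)=\sinc^n(\eps t/n)$. This function has spectrum in $[-\eps,\eps]$ and is bounded by one. Its modulus is at most $e^{-n}$ for $|t|\ge L$, and it tends to one locally uniformly as $L\to\infty$. Since $\psi_Lg^i_{s'}\in\PW_{2\eps}$, it is annihilated by $c^i_s$. By \eqref{eq:taylor} and the Cauchy--Schwarz inequality,
\[
 \sum_{z\in C_s\cap[-L,L)}c^i_{s,z}\,\psi_L(z)\,\frac{(g^i_{s'})'(z)\,w(z)}{x_s'(z)}=O(\sigma^2+e^{-n}).
\]
By \eqref{eq:close}, replacing $g^i_{s'}$ with $g^i_s$ changes the sum by $O(\eta\sigma)$. For large $L$, so does dropping $\psi_L$ and summing over all of $C_s$. The result is the $i$th entry of $G_s(s'-s)$. Therefore
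\[
 1/\beta\le O(\eta)+O(e^{-n}/\sigma).
\]
The last term tends to zero as $L\to\infty$, by \eqref{eq:far} and the choice of $k$. Taking $\eta$ small compared with $1/\beta$ gives a contradiction, and \eqref{eq:finite} is proved.

\medskip\noindent\textbf{Using stationarity.}
Now let $C$ be a stationary subset, and let $\Pi$ be the orthogonal projection onto $\mathcal O(x,C)$. Translating $(x,C)$ by $\tau$ multiplies this space by $e^{\j\omega\tau}$. So $\E\Pi$ is a positive operator of finite trace that commutes with all these multiplications. If it were nonzero, one of its finite-dimensional eigenspaces would contain a common eigenvector of the multiplications, and $\rho$ would have an atom. Hence $\mathcal O(x,C)=0$ almost surely. By continuity, $\widehat{\mu_gc}=0$ on $S$ for all $g\in V_\eps(C)$ and $c\in N_{2\eps}(C)$.

For $c\in N_\delta(C)$, we apply this to the sequences $e^{\j\xi z}c_z$ with $|\xi|\le\delta-2\eps$, and find that $\widehat{\mu_gc}$ vanishes on $S_{\delta-2\eps}$. This holds almost surely for all rational $\eps$ at once. Other values follow by approximating $\eps$ from above and using the continuity of $\widehat{\mu_gc}$. \endprf

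\section{The multipliers are narrowband}
\label{sec:multipliers}

Proposition~\ref{prop:tangent} says that $\mu_g$ acts on relations as a function of bandwidth $2\eps$ would. We now show that, on a suitable subset of the crossings, it is a ratio of narrowband functions.

\begin{proposition}
\label{prop:narrow}
There is a stationary subset $C$, infinite with positive probability, for which the following holds almost surely. There is $\kappa<\infty$ such that, for all sufficiently small $\eps>0$ and all $g\in V_\eps(C)$,
\[
 \theta g'=\varphi x'\quad\text{on }C
\]
for some Schwartz functions $\theta\not\equiv0$ and $\varphi$ with spectrum in $[-\kappa\eps,\kappa\eps]$.
\end{proposition}

We use two classical results. An analytic function in a half-plane is of \emph{bounded type} if it is a ratio of bounded analytic functions. If it is nonzero, its \emph{mean type} $\limsup_{y\to\infty}y^{-1}\log|f(\pm\j y)|$ is finite, and mean types add under products. An entire function is in the \emph{Cartwright class} if it has exponential type and $\int\log^+|f(t)|(1+t^2)^{-1}dt<\infty$.

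Krein's theorem \cite[Ch.~6]{rr} states that an entire function of bounded type in the upper and lower half-planes is in the Cartwright class, with exponential type equal to the larger of its two mean types. The Beurling--Malliavin theorem \cite{bm} states that for $f$ in the Cartwright class there is an entire $\theta\not\equiv0$ of arbitrarily small type such that $(1+|f|)\theta$ is bounded on $\R$. Multiplying by a narrowband Schwartz function, we may take $\theta$ and $\theta f$ to be Schwartz functions. By taking products, one $\theta$ serves for finitely many $f$.

\subsection{A finite-dimensional quotient}

Let $C$ be uniformly separated, and write $N_\delta=N_\delta(C)$. Let $Z$ denote multiplication by $z$, and give
\[
 D_\delta=\{v\in N_\delta:Zv\in N_\delta\}
\]
the graph norm. For $b\in\C$ define
\[
 F_\delta(b)=N_\delta/(Z-b)D_\delta .
\]
Suppose that $c\in N_\delta$ and $c=(Z-b)v$ with $v\in\ell_2(C)$. Then $v\in\ell_1(C)$, and $-\j\hat v'-b\hat v=0$ in the interior of $S_\delta$. On each component of $S_\delta$, the function $\hat v$ is therefore a multiple of $e^{\j\omega b}$. Fixing points $\omega_i\in I_i$, we conclude that
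\begin{equation}
 \label{eq:divide}
 v\in D_\delta\quad\Longleftrightarrow\quad\hat v(\omega_1)=\dots=\hat v(\omega_m)=0 .
\end{equation}
For $b\notin C$, it follows that $F_\delta(b)$ is identified with the subspace of $\C^m$ consisting of the vectors
\[
 \Psi^c(b)=\Big(\sum_{z\in C}\frac{c_ze^{\j\omega_iz}}{z-b}\Big)_{i=1}^m,\qquad c\in N_\delta .
\]

For every $b\in\C$, the operator $Z-b:D_\delta\to N_\delta$ is injective, since no nonzero relation is supported at one point. It has closed range, since it is the restriction to a closed subspace of a Fredholm operator on the full domain of $Z$. By the constancy of the semi-Fredholm index, $\dim F_\delta(b)\le m$ does not depend on $b$.

The condition on the right of \eqref{eq:divide} does not involve $\delta$. So for $\delta'<\delta$ the natural map $F_\delta(b)\to F_{\delta'}(b)$ is injective. We define the \emph{rank}
\[
 r(C)=\max_{\delta>0}\dim F_\delta(b),
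\]
and choose $\delta_0>0$ at which it is attained. The spaces $F_\delta(b)$ with $0<\delta\le\delta_0$ are then naturally identified with one space $F(b)$. The rank is positive exactly when some $N_\delta$ is nonzero, because $c\neq0$ implies $\Psi^c\not\equiv0$.

Multiplication by a bounded function $\psi$ with spectrum in $[-\sigma,\sigma]$, $\sigma<\delta_0$, acts on $F(b)$ as the scalar $\psi(b)$. Indeed, $(\psi(t)-\psi(b))/(t-b)$ is again bounded, with spectrum in $[-\sigma,\sigma]$.

\subsection{The action of the multipliers}

Among the positive values that the rank of a stationary subset can take with positive probability, let $r$ be the least. Such values exist, since $r(C_0)\ge1$. Take a stationary subset $C$ that attains $r$, and replace it by the empty set on the invariant event $r(C)\ne r$. Then discard the points at which all relations in all the $N_\delta(C)$ vanish. This does not change the rank. We will prove Proposition~\ref{prop:narrow} for this $C$. The claim is trivial when $C$ is empty, so we work on the event $r(C)=r$, where $C$ is infinite.

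Let $\eps<\delta_0/6$ and $g\in V_\eps(C)$. Multiplication by $\mu_g$ commutes with $Z$. By Proposition~\ref{prop:tangent}, it induces a linear map
\[
 M_g(b):F(b)\to F(b).
\]
These maps are linear in $g$ and commute with one another. The power $M_g(b)^n$ is induced by $\mu_g^n$ as long as $2n\eps<\delta_0$.

\begin{lemma}
\label{lem:charpoly}
For $z\in C$, the number $\mu_g(z)$ is an eigenvalue of $M_g(z)$. Moreover, there is $\kappa_1$, independent of $\eps$ and $g$, such that
\[
 \det(\lambda-M_g(b))=\lambda^r+a_1(b)\lambda^{r-1}+\dots+a_r(b),
\]
where $a_i$ is in the Cartwright class and has type at most $i\kappa_1\eps$.
\end{lemma}

For the first claim, $c\mapsto c_z$ defines a nonzero functional on $F(z)$, and it is a left eigenvector with eigenvalue $\mu_g(z)$.

For the second, fix $b_0\in\C$ and choose $c^1,\dots,c^r\in N_{\delta_0}$ representing a basis of $F(b_0)$. With $\delta=\delta_0-2\eps$, the operator
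\[
 \C^r\oplus D_\delta\to N_\delta,\qquad(\alpha,v)\mapsto\sum_i\alpha_ic^i+(Z-b)v,
\]
is invertible at $b_0$, so it has an analytic inverse nearby. The matrix of $M_g(b)$ in this basis is thus analytic near $b_0$. As $b_0$ was arbitrary, the $a_i$ are entire.

Now fix one such basis, with $b_0\notin C$. Select $r$ coordinates of the vectors $\Psi^{c^i}(b)$ to obtain a square matrix $Y(b)$ that is invertible at $b_0$. Form $Y_n(b)$ in the same way from the relations $\mu_g^nc^i$. Away from a discrete set of $b$,
\begin{equation}
 \label{eq:matrix}
 M_g(b)^n=Y(b)^{-1}Y_n(b),\qquad 2n\eps<\delta_0 .
\end{equation}
The entries of $Y$ and $Y_n$ are meromorphic in $\C$ and bounded for $|\operatorname{Im}b|\ge1$. Being Cauchy transforms, they are of bounded type in both half-planes. Taking $n=1$ shows that the $a_i$ are of bounded type too. Next take $n=\lfloor\delta_0/(3\eps)\rfloor\ge\delta_0/(6\eps)$. By \eqref{eq:matrix}, $|\lambda|^n|\det Y(b)|$ is bounded over all eigenvalues $\lambda$ of $M_g(b)$ with $|\operatorname{Im}b|\ge1$. Hence $a_i^n(\det Y)^i$ is bounded there. Choose $\kappa_0>0$ so that both mean types of $\det Y$ are at least $-\kappa_0$. The mean types of $a_i$ are then at most $i\kappa_0/n$, and Krein's theorem gives the lemma with $\kappa_1=6\kappa_0/\delta_0$. \endprf

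From now on we regard $M_g$ as a matrix of meromorphic functions, through \eqref{eq:matrix}.

\subsubsection*{Proof of Proposition~\ref{prop:narrow}}

\noindent\textbf{Passing to smaller bandwidths.}
For small $\eps$ the intervals $I_i+[-\eps,\eps]$ are disjoint, and each $g\in V_\eps(C)$ splits accordingly as $g_1+\dots+g_m$. Write $\vec g=(g_1,\dots,g_m)$. If $b\notin C$ and $\vec g(b)=0$, then $\tilde g(t)=g(t)/(t-b)$ lies in $V_\eps(C)$, by the Paley--Wiener theorem applied to each $g_i$. In that case $\mu_g=(Z-b)\mu_{\tilde g}$, so $M_g(b)=0$.

Over the field of meromorphic functions, the vectors $\vec g$ with $g\in V_\eps(C)$ span a space of dimension at most $m$. This dimension is monotone in $\eps$, so it is constant on some interval $(0,\eps_1]$ with $\eps_1<\delta_0/6$. We take $\delta_0$ and $\eps_1$ to be the largest admissible numbers of the form $2^{-n}$, $n\ge0$, so that they are invariant under translations.

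For any $\eps\le\eps_1$, choose $g^l\in V_\eps(C)$ whose vectors form a basis of this span. Every $g\in V_{\eps_1}(C)$ has $\vec g=\sum_l\alpha_l\,\vec g^{\,l}$ with meromorphic $\alpha_l$. Applying the observation above to $g-\sum_l\alpha_l(b)g^l$ gives
\begin{equation}
 \label{eq:combo}
 M_g=\sum_l\alpha_lM_{g^l}.
\end{equation}
The $g^l$ can be chosen measurably from a countable dense family, so the sets constructed below are measurable.

\medskip\noindent\textbf{The eigenvalues have no branch points.}
Let $\mathcal P\subset\C$ be the set of points around which the eigenvalues of some $M_g$, $g\in V_{\eps_1}(C)$, fail to be single valued. The matrices in \eqref{eq:combo} commute, so each local branch of an eigenvalue of $M_g$ has the form $\sum_l\alpha_l\lambda_l$, with $\lambda_l$ a branch of an eigenvalue of $M_{g^l}$. Hence every point of $\mathcal P$ is a branch point for one of the at most $m$ matrices $M_{g^l}$.

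Suppose that $M_{g^l}$ has $p$ distinct eigenvalues at a generic point. List its eigenvalues with multiplicity as $\zeta_1,\dots,\zeta_r$, and form the subdiscriminant
\[
 \sum_{J\subset\{1,\dots,r\},\ \#J=p}\ \ \prod_{i<i'\text{ in }J}(\zeta_i-\zeta_{i'})^2 .
\]
By Lemma~\ref{lem:charpoly}, this is an entire function of type at most $r^2\kappa_1\eps$. It is nonzero exactly where there are $p$ distinct eigenvalues, and near such points the eigenvalues are analytic. So $\mathcal P$ has at most $(emr^2\kappa_1\eps+o(1))t$ points in the disc of radius $t$.

The set $\mathcal P$ does not depend on $\eps$, and $\eps$ is arbitrary. The count is therefore $o(t)$. But $\mathcal P$ is stationary under real translations. The ergodic theorem, applied to its points in each horizontal strip, shows that $\mathcal P$ is almost surely empty. By the monodromy theorem, the eigenvalues of every $M_g$ are entire functions. They are bounded by $2\max_i|a_i|^{1/i}$, so for $g\in V_\eps(C)$ they are in the Cartwright class, with type at most $\kappa_1\eps$.

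\medskip\noindent\textbf{There is only one eigenvalue.}
The commuting matrices $M_g$ can now be triangularized simultaneously over the meromorphic functions. The diagonal entries are linear maps from $V_{\eps_1}(C)$ to entire functions. Let $\Phi_1,\dots,\Phi_p$ be the distinct ones, and put
\[
 C^{(i)}=\{z\in C:\ \mu_g(z)=\Phi_i(g)(z)\text{ for all }g\in V_{\eps_1}(C)\}.
\]
These sets cover $C$, by Lemma~\ref{lem:charpoly} and the fact that a complex vector space is not a finite union of proper subspaces. By \eqref{eq:combo}, the $\Phi_i$ remain distinct on every $V_\eps(C)$. So for arbitrarily small $\eps$ there is $g\in V_\eps(C)$ for which the functions $\varphi_i=\Phi_i(g)$ are distinct. Choose a Schwartz function $\theta\not\equiv0$ of type at most $\eps$ such that all the $\theta\varphi_i$ are Schwartz functions.

Suppose that $p\ge2$. We claim that $1\le r(C^{(i)})<r$ for each $i$, and by symmetry we take $i=1$. The sequence
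\[
 \prod_{i=2}^p(\theta\mu_g-\theta\varphi_i)
\]
vanishes outside $C^{(1)}$. For small $\eps$, multiplication by it maps $N_{\delta_0}$ into $N_{\delta_0/2}$. At a generic $b$, the induced map on $F(b)$ has the nonzero eigenvalue $\prod_{i\ge2}\theta(b)(\varphi_1(b)-\varphi_i(b))$. Hence $C^{(1)}$ carries a nonzero relation, and $r(C^{(1)})\ge1$.

Relations on $C^{(1)}$ are relations on $C$, so $r(C^{(1)})\le r$. If equality held, then for some $\delta>0$ the relations in $N_\delta(C^{(1)})$ would span $F(b)$ for $b\notin C$. Take $\eps$ small compared with $\delta$. Since $\theta\mu_g=\theta\varphi_1$ on $C^{(1)}$, the map $M_g(b)$ would be $\varphi_1(b)$ times the identity for generic $b$. This contradicts $p\ge2$ and proves the claim.

The unordered family $\{C^{(i)}\}$ moves with $(x,C)$ under translations. On the event $p\ge2$ pick one of its members uniformly at random, and otherwise take the empty set. This gives a stationary subset, and the minimality of $r$ forces $p=1$ almost surely. Thus $\mu_g=\Phi_1(g)$ on $C$ for all $g\in V_{\eps_1}(C)$. The proposition follows from the Beurling--Malliavin theorem, with $\varphi=\theta\,\Phi_1(g)$ and $\kappa=\kappa_1+1$. \endprf

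\section{Uniqueness on a larger spectrum}
\label{sec:guard}

Proposition~\ref{prop:narrow} will give us a differential equation with narrowband coefficients. The next lemma lets us treat those coefficients as constants on most windows of a fixed length.

\begin{lemma}
\label{lem:slow}
Let $f\not\equiv0$ be entire, of exponential type at most $\sigma$, where $\sigma>0$. Let $L>0$ and $0<\eta<1$. For all real $\tau$ outside a set of upper density at most $\eta$,
\[
 \max_{|\zeta|\le2L}\log\left|\frac{f(\tau+\zeta)}{f(\tau)}\right|\le c_1\left(\frac{L\sigma}{\eta}+\frac{L^2\sigma^2}{\eta^2}\right),
\]
where $c_1$ is an absolute constant.
\end{lemma}

To prove it, we may assume $f(0)\ne0$. For large $t$, let $P$ be the monic polynomial whose roots $b_1,\dots,b_n$ are the zeros of $f$ in $|b|\le4t$, so that $n=O(\sigma t)$. Put $H=f/P$. On $|b|=8t$ we have $|P(b)|\ge|P(0)|$, so $\log|H/H(0)|\le9\sigma t$ on and inside this circle. By the Borel--Carath\'eodory inequality, $H'/H=O(\sigma)$ on $|b|\le2t$. This handles the factor $H$ for $|\tau|\le t$.

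For the other factor, the inequality $\log|1+w|\le\operatorname{Re}w+|w|^2/2$ gives
\[
 \log\left|\frac{P(\tau+\zeta)}{P(\tau)}\right|\le2L\left|\frac{P'(\tau)}{P(\tau)}\right|+2L^2\sum_i\frac1{|\tau-b_i|^2}.
\]
The real $\tau$ with $|P'/P|>y$ have measure $O(n/y)$, by the weak-type inequality for logarithmic derivatives of polynomials \cite[Sec.~5.6]{be}. The same bound holds for the $\tau$ at which the last sum exceeds $y^2$: remove the intervals of radius $1/y$ about the points $\operatorname{Re}b_i$, and apply Markov's inequality to the rest. Now take $y$ to be a large multiple of $\sigma/\eta$. \endprf

\subsubsection*{Proof of Theorem~\ref{thm:guard}}

For each $\eps$, the event $V_\eps(C_0)=0$ has probability zero or one. So if the theorem fails for our $K$, then almost surely $V_\eps(C_0)\ne0$ for all $\eps>0$. Let $C$ be given by Proposition~\ref{prop:narrow}. Fix a typical outcome for which $C$ is infinite. By the ergodic theorem, $C$ has positive density.

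\medskip\noindent\textbf{A differential equation.}
Let $k\ge1$ be the largest integer such that, for every $\eps>0$, some nonzero $g\in\PW_\eps$ vanishes to order at least $k$ on $C$. It is finite by Jensen's formula. For small $\eps$ choose such a $g$. If $k=1$, choose it in $V_\eps(C_0)$.

In this step all the $\theta_i$ and $\varphi_i$ are Schwartz functions of type $O(\eps)$, and $\theta_i\not\equiv0$. Proposition~\ref{prop:narrow}, applied to $g^{(k-1)}$, shows that some function
\[
 y_1=\theta_0g^{(k)}-\varphi_0x'
\]
vanishes on $C$. For small $\eps$ we have $\varphi_0\not\equiv0$, since otherwise $\theta_0g$ would vanish to order $k+1$ on $C$.

Suppose that $1\le i\le k$ and that $y_i\in\PW_{O(\eps)}$ vanishes to order at least $i$ on $C$. Applying the proposition to $y_i^{(i-1)}$ gives $\theta_iy_i^{(i)}=\varphi_ix'$ on $C$. Put
\[
 y_{i+1}=\varphi_0\theta_i\,y_i-\varphi_i\theta_0\,g^{(k-i)} .
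\]
Both terms vanish to order at least $i$ on $C$, and the $i$th derivative of each equals $\varphi_0\varphi_ix'$ there. So $y_{i+1}$ vanishes to order at least $i+1$. For small $\eps$, the maximality of $k$ gives $y_{k+1}\equiv0$. Written out, this is an identity on $\R$ of the form
\begin{equation}
 \label{eq:ode}
 \sum_{i=0}^kq_i\,g^{(i)}=q\,x',
\end{equation}
where the coefficients are entire of type $O(\eps)$ and $q_k=\varphi_0^k\,\theta_0\theta_1\cdots\theta_k\not\equiv0$.

\medskip\noindent\textbf{Freezing the coefficients.}
For large $L$, the $\tau$ for which $[\tau-L,\tau+L]$ contains four points of $C$, and points of $C_0$ from two levels, have some density $\beta>0$. By inner regularity, there is a compact set $\mathcal K\subset C^\infty(\R)$ of probability greater than $1-\beta/2$, all of whose paths satisfy the conclusions of Lemma~\ref{lem:generic}. We take $\mathcal K$ from a sequence fixed in advance, so that the ergodic theorem applies to it. The $\tau$ that have the first property and also satisfy $x(\tau+\cdot)\in\mathcal K$ then have lower density at least $\beta/2$.

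Let $\eps\to0$ along a sequence. For each $\eps$, choose one of these $\tau$ at which the bound of Lemma~\ref{lem:slow}, with $\eta=\beta/(4(k+3))$, holds for $g$ and for every nonzero coefficient in \eqref{eq:ode}. The functions $g(\tau+\cdot)/g(\tau)$ are uniformly bounded on the disc $|\zeta|<2L$. Each nonzero coefficient, shifted and divided by its value at $\tau$, is bounded there by $1+o(1)$ and equals one at the center. By the maximum principle it tends to one locally uniformly.

Divide \eqref{eq:ode} by the length of the vector $(q_0(\tau)g(\tau),\dots,q_k(\tau)g(\tau),q(\tau))$, and pass to a subsequence. We obtain a path $\tilde x\in\mathcal K$, an analytic function $h$ with $h(0)=1$, and an equation
\begin{equation}
 \label{eq:limit}
 P(d/dt)\,h=\alpha\,\tilde x'\qquad\text{on }(-2L,2L),
\end{equation}
where $P$ is a polynomial of degree at most $k$ and $(P,\alpha)\ne(0,0)$. Since $C$ is uniformly separated, we also obtain crossings $z_0<z_1<z_2<z_3$ of $\tilde x$ in $[-L,L]$, with $|\tilde x'(z_i)|\ge1/K$, at which $h$ vanishes to order at least $k$. If $k=1$, then $h$ also vanishes at crossings of two different levels.

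\medskip\noindent\textbf{The contradiction.}
If $\alpha=0$, uniqueness for the initial value problem at $z_0$ gives $h\equiv0$. So $\alpha\neq0$, and evaluating \eqref{eq:limit} at $z_0$ shows that $P$ has degree exactly $k$. Let $\lambda$ be a root of $P$. Integration by parts produces no boundary terms, and gives
\[
 \alpha\int_{z_{i-1}}^{z_i}e^{-\lambda t}\tilde x'(t)\,dt=P(\lambda)\int_{z_{i-1}}^{z_i}e^{-\lambda t}h(t)\,dt=0,\qquad i=1,2,3 .
\]
By Lemma~\ref{lem:generic}(i), $\lambda=0$. Thus $P$ is a monomial, and $h^{(k-1)}$ is a nonzero multiple of $\tilde x-\ell$, where $\ell=\tilde x(z_0)$.

If $k\ge2$, then $h^{(k-1)}$ and $h^{(k-2)}$ vanish at both $z_0$ and $z_1$. This gives $\tilde x(z_1)=\ell$ and $\int_{z_0}^{z_1}(\tilde x-\ell)=0$, contrary to Lemma~\ref{lem:generic}(ii). If $k=1$, then $h$ is a nonzero multiple of $\tilde x-\ell$, so it cannot vanish at crossings of two different levels. \endprf

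\section{Convergence of the reconstruction error}
\label{sec:convergence}

We now spend the extra bandwidth from Theorem~\ref{thm:guard} on two factors. One is a window that is exponentially large where we have samples. The other suppresses the rare stretches of time on which the samples are poorly placed.

\subsubsection*{Proof of Theorem~\ref{thm:main}(a)}

Take $0<\eps\le1$ with $V_\eps(C_0)=0$ almost surely. Put $a=\eps/4$ and $\Omega=1+\max S$. In this proof we set $\nu=e^{-aT}$ and use the windows $I=[t_0-T,t_0+T]$ with $t_0\in\{0,-T\}$. Enlarging a window can only decrease $\Err$, so the upper bounds in the theorem will follow with $A=2/a$. The lower bound $\Err\ge\nu$ holds for every window, as $h=\nu e^{\j\omega_1t}$ shows.

\medskip\noindent\textbf{Most times are well sampled.}
For $M\ge1$, let $B_M$ be the set of $t$ at which the inequality
\begin{equation}
 \label{eq:good}
 |f(t)|\le\tfrac12\|f\|_\infty+M\sup_{C_0}|f|
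\end{equation}
fails for some bounded $f$ with spectrum in $S_{2a}$. Almost surely, $B_M$ misses $[-1,1]$ for large $M$. Otherwise, a locally uniform limit of counterexamples with $\|f\|_\infty=1$ would be a nonzero bounded function with spectrum in $S_{2a}$ that vanishes on $C_0$. Its product with $\sinc(2at)$ would be a nonzero element of $V_\eps(C_0)$.

Given $\eta>0$, the ergodic theorem therefore provides $M$ for which the points within distance one of $B_M$ have density less than $\eta$. Let $\tau_1,\dots,\tau_J$ be a maximal $1/(2\Omega)$-separated subset of $B_M\cap I$. For large $T$ we have $J=O(\eta T)$, with a constant depending only on $\Omega$.

\medskip\noindent\textbf{A weighted bound.}
Let $h$ be admissible in \eqref{eq:err}, and set
\[
 p(t)=\sinc(t/T)\prod_{i=1}^J\sin\frac{t-\tau_i}{T},\qquad
 \psi(t)=\cos\Big(a\sqrt{(t-t_0)^2-T^2}\Big),\qquad f=hp\psi .
\]
The function $\psi$ is entire of type $a$. For small $\eta$ and large $T$, the type $(J+1)/T$ of $p$ is at most $a$. So $f$ is bounded and has spectrum in $S_{2a}$.

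On $\R$ we have $|p|\le1$ and $|hp|\le2T$. Outside $I$ we have $|\psi|\le1$, so $|f|\le2T$ there. On $C_0\cap I$ we have $|f|\le\nu e^{aT}=1$. Thus \eqref{eq:good} gives $|f|\le\frac12\|f\|_\infty+2MT$ on $I\setminus B_M$. Every point of $I\cap B_M$ is within $1/(2\Omega)$ of a zero of $f$, so $|f|\le\frac12\|f\|_\infty$ there, by Bernstein's inequality. Together these bounds give $\|f\|_\infty\le4MT$. Since $\psi(t)=\cosh(a\sqrt{T^2-(t-t_0)^2})$ on $I$,
\[
 |h(t)p(t)|\le8MT\exp\Big(-a\sqrt{(T^2-(t-t_0)^2)_+}\Big),\qquad t\in\R .
\]

In the upper half-plane, apply the Phragm\'en--Lindel\"of principle to
\[
 h(\zeta)p(\zeta)\exp\Big(\j\Omega\zeta-\j a\sqrt{(\zeta-t_0)^2-T^2}\Big),
\]
using the square root with positive imaginary part. Argue symmetrically in the lower half-plane. With $w=(\zeta-t_0)/T$, we obtain
\begin{equation}
 \label{eq:pl}
 \log|h(\zeta)p(\zeta)|\le\log(8MT)+T\Big(\Omega\,|\operatorname{Im}w|-a\,\big|\operatorname{Im}\sqrt{w^2-1}\big|\Big),\qquad\zeta\in\C .
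\end{equation}

\medskip\noindent\textbf{Removing the factor $p$.}
Fix $0<s<1$. For real $t$ with $|t|\le1$, we average \eqref{eq:pl} over the circle $|\zeta-t|=sT$. The mean of $\log|h|$ is at least $\log|h(t)|$. On a circle of radius $s$ with real center, the mean of $\log|\sin|$ is at least $\log s-O(1)$. Indeed, by periodicity we may assume that the circle lies in the disc of radius $1+\pi/2$ about $0$, where $|\sinc|$ is bounded below. So the mean of $\log|p|$ is at least $-O((J+1)\log(e/s))$.

Let $m_s(v)$ be the mean of $|\operatorname{Im}\sqrt{w^2-1}|$ over $|w-v|=s$. This is a continuous function of $v$. All our bounds are uniform in $h$. Letting $T\to\infty$, and then $\eta\to0$ along a sequence, we find that almost surely
\[
 \limsup_{T\to\infty}\frac1T\log\Err(I,e^{-aT})\le\Omega s-a\,m_s(v),
\]
where $v=0$ for $I=[-T,T]$ and $v=1$ for $I=[-2T,0]$.

As $s\to0$ we have $m_s(0)\to1$. So for the centered window the $\limsup$ is at most $-a$, which is the bound $\nu^{1-o(1)}$. At the edge, $m_s(1)\sim(2/\pi)\sqrt{2s}$. So $\Omega s-a\,m_s(1)<0$ for a small fixed $s$, which gives the bound $O(\nu^\gamma)$. \endprf

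\subsubsection*{Proof of Theorem~\ref{thm:main}(b)}

Let $\xi_0=\frac12\min_i|I_i|$, and let $\eps<\xi_0/2$ be a small positive rational. Since $R<|S_\eps|/2\pi$, Lemma~\ref{lem:count} and ergodicity give, almost surely, a nonzero $g\in V_\eps(\Gamma)$. We approximate $g$ on the window by a function with spectrum in $S$.

Cut each interval of $S_\eps$ at its midpoint. This writes $g$ as a sum of $2m$ bounded functions $g_l$, each with a sign $\varsigma_l$ such that $e^{\j\varsigma_l\xi t}g_l(t)$ has spectrum in $S$ for all $\xi\in[\eps,\xi_0]$. Let
\[
 n=\big\lceil\max(1,e^2\xi_0A)\log(1/\nu)\big\rceil .
\]
Let $\xi_1,\dots,\xi_n$ be the Chebyshev nodes of $[\eps,\xi_0]$, with Lagrange polynomials $L_i$, and put $q(t)=\sum_iL_i(0)e^{\j\xi_it}$. The remainder formula for interpolation of $\xi\mapsto e^{\j\xi t}$ gives
\[
 |q(t)-1|\le(\xi_0T)^n/n!\le e^{-n}\le\nu,\qquad|t|\le T .
\]
The Lebesgue constant of these nodes is at most $n$. Chebyshev's bound for the growth of a polynomial outside an interval then gives $\sum_i|L_i(0)|\le ne^{c_2n\sqrt\eps}$, where $c_2$ depends only on $\xi_0$.

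The function $h(t)=\sum_lg_l(t)q(\varsigma_lt)$ has spectrum in $S$. With $Q=\sum_l\|g_l\|_\infty$, it satisfies $|h-g|\le Q\nu$ on $[-T,T]$ and $\|h\|_\infty\le Qne^{c_2n\sqrt\eps}$. After division by the last bound, it is admissible in \eqref{eq:err}. Since $g$ does not vanish identically on $[-1,1]$, we get
\[
 \Err([-T,T],\nu)\ge\nu^{\,c_2\max(1,\,e^2\xi_0A)\sqrt\eps+o(1)} .
\]
Now let $\eps\to0$, and note that $\Err\le2$. \endprf

\subsubsection*{Proof of Theorem~\ref{thm:main}(c)}

Let $\omega_0$ be the midpoint of $I_1$, and let $n(t)=\#(\Gamma\cap[-t,t])$. Almost surely $n(t)=O(1+t)$. For a small enough constant $0<\sigma\le1/2$ and all $T\ge1$, the function
\[
 h(t)=e^{\j\omega_0t}\prod_{z\in\Gamma\cap[-T,T]}\sin\frac{\sigma(t-z)}{T}
\]
has spectrum in $I_1$, is bounded by one, and vanishes at every sample in the window. For $|t|\le1$, each sine has modulus at least $\sigma|t-z|/(2T)$. The mean of $\log|h|$ over $[-1,1]$ is therefore at least
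\[
 -O(n(T))-\sum_{z\in\Gamma\cap[-T,T]}\log\frac{1+T}{1+|z|}=-O(T)-\int_0^T\frac{n(t)}{1+t}\,dt=-O(T).
\]
Hence $\max_{|t|\le1}|h(t)|\ge e^{-O(T)}$. \endprf

\end{document}
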